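\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb, times, enumitem}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\op}{\operatorname}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PA}{\mathcal{P}_{\mathcal{A}}}
\newcommand{\Fm}{\op{F}_{\mu}}
\newcommand{\Sm}{\op{S}_{\mu}}
\newcommand{\Swc}{\op{S}^{\op{wc}}}
\newcommand{\Uas}{\op{U}^{\op{as}}_{\mu}}
\newcommand{\Ud}{\op{U}^{\op{distr}}_{n,\mu}}
\newcommand{\Ent}{\op{Ent}}
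\newcommand{\Var}{\op{Var}}

\title{Sharp information-theoretic tradeoffs between privacy and utility
for local privacy protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}
Lopuha\"a-Zwakenberg, \v{S}kori\'c and Li measure the utility of a local
privacy protocol by its effective participation factor $\Fm$, the number of
true data items that one obfuscated report is worth. They bound utility in
terms of worst-case privacy, and ask for a bound in terms of average privacy
$\Sm$ and for optimal protocols. We give the optimal form of their tradeoff
theorem: for every alphabet size and every $\varepsilon$, we find the exact
suprema of $\Fm$ and of the asymptotic utility over all priors and all
$\varepsilon$-LDP protocols. For average privacy we prove that
$\Fm+\Sm\le 1$ under the Jeffreys prior, with equality precisely for erasure
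protocols. Among Dirichlet priors, this inequality holds exactly for the
symmetric ones with parameter at most $1$. Finally, under the Jeffreys prior,
we determine the most that $n$ reports of a given average privacy can reveal
about the population, up to an error of order $n^{-1/2}$.

\textbf{key words:} local differential privacy, privacy-utility tradeoff,
average privacy, Fisher information, optimal protocols

\section{Introduction}

\subsection{The privacy-utility tradeoff in Local Differential Privacy}

Suppose that each of $n$ users holds an item from a set of size $a$, and that
an aggregator wants to learn the distribution $P$ from which the items were
drawn. In the setting of Local Differential Privacy (LDP), the users pass their
items through a random function $Q$ and disclose only the results. A basic
question is how much can be learned about $P$ at a prescribed level of privacy.

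Lopuha\"a-Zwakenberg, \v{S}kori\'c and Li \cite{LSL} make this question precise
by giving $P$ a prior $\mu$. They introduce the \emph{asymptotic utility}
$\Uas$ and its normalised form, the \emph{effective participation factor}
$\Fm$. Privacy is measured either by the \emph{average privacy} $\Sm$ or by the
\emph{worst-case privacy} $\Swc$. Their tradeoff theorem \cite[Thm.~8.1]{LSL}
states that if $\Swc(Q)=\e^{-\varepsilon}$, then
\begin{equation}\label{eq:old}
\Uas(Q)\le-\tfrac12\log(2\pi\e)+\log(\e^{\varepsilon}-1),\qquad
\Fm(Q)\le\frac{\e^{-2\op{C}_\mu}}{2\pi\e}(\e^{\varepsilon}-1)^2,
\end{equation}
where $\op{C}_\mu$ depends only on the prior.

This leaves three gaps. First, the bounds are not tight. Second, as is pointed
out in \cite[\S8]{LSL}, they give no bound on $\Fm$ that is uniform in the
prior. Third, they say nothing about average privacy. Relating $\Sm$ to
utility, and finding the best protocol for $n$ users at a given level of $\Sm$,
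are the two theoretical problems posed in \cite[\S11]{LSL}.

\subsection{Contributions and outline}

After fixing definitions in Section~\ref{sec:prelim} and reviewing earlier work
in Section~\ref{sec:existing}, we present three groups of results.

\begin{itemize}[wide=0pt]
\item \emph{Worst-case privacy} (Section~\ref{sec:wc}): For every prior and
every faithful $\varepsilon$-LDP protocol,
\[
\Fm(Q)\le\max_{1\le k\le a-1}
\frac{(\e^{\varepsilon}-1)^2\,k(a-k)}{(a-1)(k\e^{\varepsilon}+a-k)^2},
\]
and this is best possible for all $a$ and $\varepsilon$
(Theorem~\ref{thm:F}). We also find the best possible bound on $\Uas$
(Theorem~\ref{thm:U}), which strictly improves both inequalities in
\eqref{eq:old} for all parameters.

\item \emph{Average privacy} (Section~\ref{sec:avg}): Under the Jeffreys prior,
which is the prior used for the protocol analysis in \cite{LSL}, the exact
tradeoff for every $a$ is
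\[
\Fm(Q)+\Sm(Q)\le1 .
\]
We identify all protocols that attain equality, and all Dirichlet priors for
which the inequality is valid (Theorem~\ref{thm:sum}).

\item \emph{Finitely many users} (Section~\ref{sec:finite}): Under the Jeffreys
prior we bound the aggregator's information for every $n$, uniformly over all
protocols. The bound shows that at average privacy $s$, erasure is optimal up
to $\mathcal{O}((n(1-s))^{-1/2})$ nats (Theorem~\ref{thm:finite}).
\end{itemize}
The main text contains the statements and their interpretation. Complete proofs
are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\cA=\{1,\ldots,a\}$ with $a\ge2$, and put $d:=a-1$. The simplex of
probability distributions on $\cA$ is $\PA$, and $u\in\PA$ is the uniform
distribution. For $\cS\subset\cA$ we write $p(\cS)=\sum_{x\in\cS}p_x$, and
$\one_{\cS}$ for the indicator vector. We abbreviate $\one=\one_{\cA}$ and
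$e_x=\one_{\{x\}}$. For $q\in\mathbb{R}^a$, the mean and variance of $q_X$ under
$X\sim p$ are $p\cdot q$ and $\Var_p(q)$. Logarithms are natural, and $\psi$ is
the digamma function. Whenever $\varepsilon\in(0,\infty)$ is given, we set
\[
\gamma:=\e^{\varepsilon},\qquad\beta:=\e^{\varepsilon}-1 .
\]

\subsection{Privacy protocols}

A \emph{privacy protocol} is a matrix $Q=(Q_{y|x})_{y\in\mathcal{B},x\in\cA}$,
with $\mathcal{B}$ finite, whose columns are probability distributions. Its
rows are denoted by $q_y\in\mathbb{R}^a_{\ge0}$, and zero rows are always
discarded. It is \emph{faithful} if it has rank $a$. It is
\emph{$\varepsilon$-LDP} if $Q_{y|x}\le\gamma Q_{y|x'}$ for all $x,x',y$. Two
families of protocols will be extremal.

\begin{enumerate}[wide=0pt]
\item For $1\le k\le d$, \emph{Subset Selection} $\op{SS}^{k,\varepsilon}$
\cite{Wang,YB1} has one row $c(\one+\beta\one_{\cS})$ for each $\cS\subset\cA$
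of size $k$, where $c$ is a normalising constant. The case $k=1$ is Generalised
Randomised Response (GRR).
\item For $w\in(0,1]$, the \emph{erasure protocol} $\op{Er}^w$ reports the true
item with probability $w$, and a blank symbol otherwise. Its rows are
$we_1,\ldots,we_a$ and $(1-w)\one$.
\end{enumerate}

\subsection{Privacy and utility metrics}

Let $P\sim\mu$. Given $P$, the items $X_1,\ldots,X_n$ are independent with
distribution $P$, and user $i$ independently draws a report $Y_i$ from the
column $Q_{\bullet|X_i}$. By a \emph{prior} we mean a probability measure on
$\PA$ that has a density and for which
\[
\op{C}_\mu:=-\tfrac12\log(2\pi\e)-\frac1{2d}\sum_x\E\log P_x
\]
is finite. The following metrics are those of \cite{LSL}.

\begin{definition}
The \emph{average privacy} and the \emph{distribution utility} of $Q$ are
\[
\Sm(Q)=1-\frac{\op{I}(X_1;Y_1|P)}{\op{H}(X_1|P)},\qquad
\Ud(Q)=\frac{\op{I}(\vec Y;P)}{\op{I}(\vec X;P)} .
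\]
For faithful $Q$, the \emph{asymptotic utility} and the \emph{effective
participation factor} are
\begin{align*}
\Uas(Q)&=-\tfrac12\log(2\pi\e)
+\frac1{2d}\E\log\det\big(Q^{\op T}\op{diag}(QP)^{-1}Q\big),\\
\Fm(Q)&=\exp\big(2\Uas(Q)-2\op{C}_\mu\big).
\end{align*}
\end{definition}

For large $n$, the $n$ reports are as informative about $P$ as $\Fm(Q)\cdot n$
true items \cite[\S6]{LSL}. We use this only to interpret our results. By
\cite[Thm.~5.3]{LSL}, the condition $\Swc(Q)\ge\e^{-\varepsilon}$ is equivalent
to $\varepsilon$-LDP, so we state worst-case results in terms of $\varepsilon$.

\subsection{Dirichlet distributions}

The Dirichlet prior with parameter $(\alpha_1,\ldots,\alpha_a)\in
\mathbb{R}^a_{>0}$ has density proportional to $\prod_xp_x^{\alpha_x-1}$. It is
\emph{symmetric with parameter $\alpha$} if all $\alpha_x$ equal $\alpha$. The
Jeffreys prior has $\alpha=\frac12$, and the uniform prior has $\alpha=1$. With
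$\alpha_0=\sum_x\alpha_x$, one has $\E P_x=\alpha_x/\alpha_0$ and
$\E[-P_x\log P_x]=\frac{\alpha_x}{\alpha_0}(\psi(\alpha_0+1)-\psi(\alpha_x+1))$.
The series for $\psi$ therefore gives
\begin{equation}\label{eq:rho}
\rho_x:=\frac{\E[-P_x\log P_x]}{\E[1-P_x]}
=\sum_{j\ge1}\frac{\alpha_x}{(j+\alpha_x)(j+\alpha_0)} .
\end{equation}
We will also use that
\begin{equation}\label{eq:H}
\op{H}(X_1|P)=\sum_x\rho_x\,\E[1-P_x],\qquad\sum_x\E[1-P_x]=d .
\end{equation}

\section{Existing bounds}\label{sec:existing}

\subsection{Bounds in terms of worst-case privacy}

The determinant in $\Uas$ is that of the Fisher information matrix of a report,
as in the asymptotics of Clarke and Barron \cite{CB}. In \cite{LLSL} the
approach of \cite{LSL} is used to bound the mean squared error. For small
$\varepsilon$ and large $a$, a factor $4$ remains between that bound and what
known protocols achieve.

Much more is known about the trace of the Fisher information than about its
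determinant. Barnes, Chen and \"Ozg\"ur \cite{BCO} determine how it scales with
$\varepsilon$. At the uniform distribution it is maximised by Subset Selection,
which underlies the minimax optimality of that protocol for squared error. This
is due to Ye and Barg \cite{YB1,YB2}, with further exact results in
\cite{PNL,Pan,Shvets}. The maximum over $k$ in Theorem~\ref{thm:F} is the one
that occurs in these works. What is new is that it bounds the normalised
determinant at \emph{every} input distribution. The same statement for the
trace is false (Remark~\ref{rem:trace}).

Kairouz, Oh and Viswanath \cite{KOV} reduce many optimisation problems to
`staircase' protocols, and we use their reduction. Nam, Park and Lee \cite{NPL}
reduce further when the problem has symmetries, which an arbitrary prior does
not have. Pastore and Gastpar \cite{PG} study sample size factors for other
loss functions. The constant $\beta^2/\gamma$ in Theorem~\ref{thm:U} also
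appears in the $\chi^2$-contraction bounds of Asoodeh and Zhang \cite{AZ}.

\subsection{Bounds in terms of mutual information}

The closest result to Section~\ref{sec:avg} is due to Barnes and \"Ozg\"ur
\cite{BO}; see also \cite{ACST}. They show that the trace of the Fisher
information is at most $2\sigma^2\op{I}(X;Y)$ if the score is
$\sigma$-sub-Gaussian, which is sharp for the Gaussian location model. In
frequency estimation $\sigma$ is unbounded near the boundary of $\PA$, so this
does not give a bound in terms of $\Sm$. Our inequality is of a different kind,
as it holds only after averaging over $P$. We are not aware of an earlier sharp
relation between $\Sm$ and any of the utility metrics.

Bounds on $\op{I}(\vec Y;P)$ by Fisher information go back to Efroimovich
\cite{Efr}. Aras, Lee, Pananjady and Courtade \cite{ALPC} derive such bounds
from logarithmic Sobolev inequalities. In Section~\ref{sec:finite} we apply
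their idea on the sphere, using an inequality of Brendle \cite{Bre}.

\section{The tradeoff for worst-case privacy}\label{sec:wc}

\subsection{Effective participation}

\begin{definition}
For $a\ge2$ and $\varepsilon>0$, let
\[
\lambda(a,\varepsilon):=\max_{1\le k\le d}\frac{\beta^2k(a-k)}{d\,(a+\beta k)^2}.
\]
\end{definition}

The maximum is attained by rounding $a/(\gamma+1)$ up or down, and
$\lambda(a,\varepsilon)\le\beta^2/(4\gamma d)$.

\begin{theorem}\label{thm:F}
For every prior $\mu$ and every faithful $\varepsilon$-LDP protocol $Q$,
\[
\Fm(Q)\le\lambda(a,\varepsilon).
\]
No smaller constant has this property: for a maximising $k$,
$\Fm(\op{SS}^{k,\varepsilon})$ tends to $\lambda(a,\varepsilon)$ as the support
of $\mu$ shrinks to $\{u\}$.
\end{theorem}

For example, $\lambda(100,1)<0.00275$. With $100$ categories and
$\varepsilon=1$, more than $360$ reports are needed to replace one true item,
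even if the protocol is tailored to the prior.

\begin{remark}\label{rem:trace}
Consider the $d$ eigenvalues of the Fisher information of a report, relative to
that of a true item. Theorem~\ref{thm:F} says that their geometric mean is at
most $\lambda(a,\varepsilon)$ at every $p$. Their arithmetic mean can be larger.
For $a=3$ and $p=(\frac12,\frac14,\frac14)$, binary randomised response on the
event $X=1$ has arithmetic mean $\sim\beta^2/8$ as $\varepsilon\to0$, whereas
$\lambda(3,\varepsilon)\sim\beta^2/9$. Our proof takes the trace with respect to
two different inner products, and shows that for each staircase protocol one of
them gives the sharp bound.
\end{remark}

\subsection{Asymptotic utility}

The extremal priors for $\Uas$ concentrate at a vertex of $\PA$, and the answer
has a different form.

\begin{definition}
Let $\kappa(2,\varepsilon):=1$. For $a\ge3$ and $1\le k,l\le d$, put
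\[
A_{k,l}=\frac{kl}{d(d-1)}\left(\frac{d(\gamma+1)}{\gamma k+l}-1\right),\qquad
A'_{k,l}=\frac{kl}{d},
\]
and let $\kappa(a,\varepsilon)$ be the maximum of $(A^{d-1}A')^{1/d}$ over all
$(A,A')$ in the convex hull of the points
$(A_{k,l},A'_{k,l})\in\mathbb{R}^2$.
\end{definition}

\begin{theorem}\label{thm:U}
The supremum of $\Uas(Q)$ over all priors $\mu$ and all faithful
$\varepsilon$-LDP protocols $Q$ equals
\[
-\tfrac12\log(2\pi\e)+\log(\e^{\varepsilon}-1)-\frac{\varepsilon}{2}
+\tfrac12\log\kappa(a,\varepsilon).
\]
Furthermore $\kappa(a,\varepsilon)\le1$, and
\[
\lim_{a\to\infty}\kappa(a,\varepsilon)=
\begin{cases}
(\gamma+1)^2/(16\gamma),&\text{if }\gamma\le3,\\
\gamma/(1+\sqrt{\gamma+1})^2,&\text{if }\gamma\ge3.
\end{cases}
\]
\end{theorem}

Thus the first bound in \eqref{eq:old} can be lowered by exactly
$\frac12\log(\gamma/\kappa)\ge\varepsilon/2$, and the second can be divided by
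exactly $\gamma/\kappa\ge\e^{\varepsilon}$. For a fixed symmetric Dirichlet
prior, our method determines the optimum up to a factor that tends to $1$ as
$a\to\infty$ or $\varepsilon\to0$.

\begin{proposition}\label{prop:fixed}
Let $\mu$ be the symmetric Dirichlet prior with parameter $\alpha>0$, and let
$L=\lambda(a,\varepsilon)\big(a\,\e^{\psi(\alpha)-\psi(a\alpha)}\big)^{a/d}$.
Then, with $Q$ ranging over the faithful $\varepsilon$-LDP protocols,
\[
L\le\sup_Q\Fm(Q)\le L\left(1+\frac{\beta^2}{4(a\alpha+1)}\right).
\]
\end{proposition}

For these priors, the ratio of the bound in \eqref{eq:old} to the true optimum
tends to $4\e^{\varepsilon}$ as $a\to\infty$.

\section{The tradeoff for average privacy}\label{sec:avg}

Under any prior one has $\Fm(\op{Er}^w)=w$ and $\Sm(\op{Er}^w)=1-w$. One might
expect that carefully designed noise does better than discarding data. The next
theorem says exactly for which Dirichlet priors this is so.

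\begin{theorem}\label{thm:sum}
Let $\mu$ be a Dirichlet prior.
\begin{enumerate}
\item If $\mu$ is symmetric with parameter $\alpha\le1$, then every faithful $Q$
satisfies
\[
\Fm(Q)+\Sm(Q)\le1 .
\]
Equality holds if and only if merging the proportional rows of $Q$ gives an
erasure protocol, up to the order of the rows.
\item For every other Dirichlet prior and every $s\in(0,1)$, there is a faithful
$Q$ with $\Sm(Q)=s$ and $\Fm(Q)>1-s$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Under the Jeffreys prior or the uniform prior, and for $s\in[0,1)$, the maximum
of $\Uas(Q)$ over the faithful $Q$ with $\Sm(Q)\ge s$ equals
$\op{C}_\mu+\frac12\log(1-s)$. \qed
\end{corollary}

The two metrics are connected through the $\chi^2$-information between an item
with distribution $p$ and its report,
\[
\chi^2_p(Q):=\sum_y\frac{\Var_p(q_y)}{p\cdot q_y}.
\]
This is the sum of the eigenvalues in Remark~\ref{rem:trace}, so
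$d\cdot\Fm(Q)\le\E\chi^2_P(Q)$. The main step is the following inequality, which
does not require symmetry.

\begin{proposition}\label{prop:chi}
Let $\mu$ be a Dirichlet prior with all $\alpha_x\le1$, and let $\rho_x$ be as
in \eqref{eq:rho}. Then every protocol $Q$ satisfies
\[
\op{I}(X_1;Y_1|P)\ge\big(\min_x\rho_x\big)\,\E\chi^2_P(Q).
\]
If $\mu$ is symmetric, this reads $\E\chi^2_P(Q)\le d\,(1-\Sm(Q))$.
\end{proposition}

\begin{remark}
The threshold $\alpha=1$ is where $\E[1/P_x]$ becomes finite. Adding noise of
rate $\eta$ to the true item creates average privacy of order
$\eta\log\frac1\eta$. If $\alpha>1$, this costs only $\mathcal{O}(\eta)$ in
participation. If $\alpha\le1$, very rare categories are likely enough that the
noise swamps them, and the cost is higher.
\end{remark}

\begin{remark}
An erasure protocol fully exposes a random fraction of the users, and is not
$\varepsilon$-LDP for any $\varepsilon$. So Theorem~\ref{thm:sum} is also a
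warning: under the Jeffreys prior, optimising against average privacy alone
forces the worst-case privacy to be $0$.
\end{remark}

\section{Finitely many users}\label{sec:finite}

The factor $\Fm$ describes a fixed protocol as $n\to\infty$. Hence
Theorem~\ref{thm:sum} does not rule out gains from letting the protocol depend
on $n$ or on the user. We now show that such gains are negligible. In this
section $\mu$ is the Jeffreys prior, and
\[
\Phi(N):=\frac d2\log\frac{N}{2\pi\e}+\log\frac{\pi^{a/2}}{\Gamma(a/2)} .
\]
It is known that $N$ true items carry $\Phi(N)+o(1)$ nats of information about
$P$ \cite{XB}.

\begin{theorem}\label{thm:finite}
There is a constant $c$, depending only on $a$, such that the following holds
for all $n$ and all real $N$ with $1\le N\le n$.
\begin{enumerate}
\item Let user $i$ apply a protocol $Q^i$, fixed in advance and not necessarily
faithful. If $\sum_i(1-\Sm(Q^i))\le N$, then
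$\op{I}(\vec Y;P)\le\Phi(N)+c/\sqrt N$.
\item If all users apply $\op{Er}^{N/n}$, then
$\op{I}(\vec Y;P)\ge\Phi(N)-c/N$.
\end{enumerate}
\end{theorem}

In other words, reports that together leak $N$ users' worth of private
information reveal essentially no more about $P$ than $N$ true items do. Taking
$N=n(1-s)$ and dividing by $\op{I}(\vec X;P)$, which is of order $\log(n+1)$,
solves the optimisation problem of \cite[\S11]{LSL} for this prior up to a
vanishing error.

\begin{corollary}
If $s\ge0$ and $n(1-s)\ge1$, then
\[
\sup_{Q:\ \Sm(Q)\ge s}\Ud(Q)=\Ud(\op{Er}^{1-s})
+\mathcal{O}\left(\frac1{\sqrt{n(1-s)}\,\log(n+1)}\right),
\]
where the implied constant depends only on $a$. \qed
\end{corollary}

\section{Future work}

For priors outside Theorem~\ref{thm:sum}.1 we have not determined the exact
tradeoff between $\Fm$ and $\Sm$. Under $\varepsilon$-LDP our bounds are exact
as bounds over all priors, but for a fixed Dirichlet prior the factor in
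Proposition~\ref{prop:fixed} remains, and it is large when $\e^{2\varepsilon}$
is much larger than $a$. Since the two notions of privacy select very different
protocols, it would also be interesting to constrain both at once. Finally,
Theorem~\ref{thm:finite} does not cover protocols that are chosen on the basis
of earlier reports.

\appendix

\section{Linear-algebraic preliminaries}

For $q\in\mathbb{R}^a$ let $\hat q=(q_x-q_a)_{x\le d}\in\mathbb{R}^d$. For
$p\in\PA$ with all $p\cdot q_y>0$, define
\[
J_p(Q)=\sum_y\frac{\hat q_y\hat q_y^{\op T}}{p\cdot q_y},\qquad
G_p(Q)=(\det J_p(Q))^{1/d},\qquad
\Lambda_p(Q)=G_p(Q)\prod_xp_x^{1/d}.
\]
The Fisher information $J_p(Q)$ is the matrix, in the coordinates
$v_1,\ldots,v_d$, of the quadratic form
\begin{equation}\label{eq:form}
v\mapsto\sum_y\frac{(v\cdot q_y)^2}{p\cdot q_y}
\qquad\text{on }\{v\in\mathbb{R}^a: v\cdot\one=0\}.
\end{equation}
For $r$ in the interior of $\PA$ we also put
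\[
T_{r,p}(Q)=\sum_y\frac{\Var_r(q_y)}{p\cdot q_y},
\]
so that $T_{p,p}=\chi^2_p$. We drop $Q$ from the notation when it is clear. The
first point of the next lemma is from \cite[App.~C]{LSL}.

\begin{lemma}\label{lem:lin}
Let $Q$ be faithful.
\begin{enumerate}
\item One has $\det(Q^{\op T}\op{diag}(Qp)^{-1}Q)=\det J_p$. Consequently
\[
\Uas(Q)=-\tfrac12\log(2\pi\e)+\tfrac12\E\log G_P,\qquad
\Fm(Q)=\exp\E\log\Lambda_P .
\]
\item The function $p\mapsto\log G_p$ is convex.
\item One has $G_p\prod_xr_x^{1/d}\le T_{r,p}/d$, with equality if and only if
$J_p(Q)$ is a scalar multiple of $J_r(\op{id})$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $M=Q^{\op T}\op{diag}(Qp)^{-1}Q$, so $Mp=\one$. The matrix $C$ with
columns $e_1-e_a,\ldots,e_d-e_a,p$ has determinant $1$, and $C^{\op T}MC$ is
block diagonal with blocks $J_p$ and $1$.

2. By the Cauchy--Binet formula, $\det J_p$ is a nonnegative combination of
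products of the functions $1/(p\cdot q_y)$. Sums and products of log-convex
functions are log-convex.

3. Let $W_r=(r_x\delta_{x=x'}-r_xr_{x'})_{x,x'\le d}$. Direct multiplication
shows that $W_r^{-1}=J_r(\op{id})$, so $\det W_r=\prod_xr_x$ by point 1. Also
$\hat q^{\op T}W_r\hat q=\Var_r(q)$. Thus $W_r^{1/2}J_pW_r^{1/2}$ has trace
$T_{r,p}$ and determinant $G_p^d\prod_xr_x$. Apply the inequality of arithmetic
and geometric means to its eigenvalues.
\end{proof}

\section{Proofs for worst-case privacy}

\subsection{Staircase protocols}

A \emph{staircase protocol} has rows $c_{\cS}(\one+\beta\one_{\cS})$ with
$c_{\cS}\ge0$, indexed by the nonempty proper subsets $\cS\subset\cA$. Such a
protocol is $\varepsilon$-LDP. We include the reduction of \cite{KOV} in the
form that we need.

\begin{lemma}\label{lem:stair}
For every faithful $\varepsilon$-LDP protocol $Q$ there is a faithful staircase
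protocol $Q'$ with $G_p(Q)\le G_p(Q')$ for all $p\in\PA$.
\end{lemma}

\begin{proof}
A row with smallest entry $m$ lies in the cube $[m,\gamma m]^a$, so it is a
nonnegative combination of the vectors $\one+\beta\one_{\cS}$. The sets
$\cS=\emptyset,\cA$ can be avoided, since
$\sum_x(\one+\beta e_x)=(a+\beta)\one$. Decompose all rows in this way and
collect terms to obtain $Q'$. The map $q\mapsto(v\cdot q)^2/(p\cdot q)$ is
homogeneous of degree $1$, and it is subadditive by Cauchy--Schwarz. By
\eqref{eq:form}, $J_p(Q')-J_p(Q)$ is positive semidefinite.
\end{proof}

All column sums of a staircase protocol equal $1$. Hence
\begin{equation}\label{eq:zbar}
\beta\sum_{\cS\ni x}c_{\cS}=1-\sum_{\cS}c_{\cS}=:\bar z
\qquad\text{for every }x\in\cA.
\end{equation}
Define
\[
\zeta(t)=\frac{\beta t}{1+\beta t},\qquad z_k=\zeta(k/a),\qquad
g(z)=z(\beta-\gamma z).
\]
Then $g(\zeta(t))=\beta^2t(1-t)/(1+\beta t)^2$, so
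\[
g_*:=\max_{1\le k\le d}g(z_k)=d\,\lambda(a,\varepsilon).
\]
The concave parabola $g$ has its top at
$z_*:=\frac{\beta}{2\gamma}=\zeta(\frac1{\gamma+1})<\frac12$. Since
$\Var_r(\one+\beta\one_{\cS})=\beta^2r(\cS)(1-r(\cS))$, we have
\begin{equation}\label{eq:T}
T_{r,p}=\sum_{\cS}c_{\cS}(1+\beta r(\cS))\cdot g\big(\zeta(r(\cS))\big)\cdot
\frac{1+\beta r(\cS)}{1+\beta p(\cS)} .
\end{equation}
The weights $c_{\cS}(1+\beta r(\cS))$ are the entries of $Qr$, and so they sum
to $1$.

\subsection{Proof of Theorem \ref{thm:F}}

Let $\varphi(\xi)=\xi-\log(1+\xi)$, a nonnegative convex function on
$(-1,\infty)$.

\begin{lemma}\label{lem:scalar}
For $z\in(0,1)$ and $\xi>-1$,
\[
(1+z\xi)\left(1-z\xi+\tfrac53z\varphi(\xi)\right)\ge
\begin{cases}
1,&\text{if }z\le\frac57,\\
\frac{25}6z(1-z),&\text{if }z>\frac57.
\end{cases}
\]
\end{lemma}

\begin{proof}
The function $\varphi(\xi)-3\xi^2/(6+4\xi)$ vanishes at $0$ and has derivative
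$\xi^3/((1+\xi)(3+2\xi)^2)$, so it is nonnegative. The left hand side of the
Lemma is therefore at least
\[
1+\frac{z\xi^2}{6+4\xi}\,(5-6z+z\xi).
\]
The last factor is at least $5-7z$, which settles the case $z\le\frac57$. Let
$z>\frac57$. If $\xi\ge1$ the last factor is positive, and if $|\xi|<1$ then
$\xi^2/(6+4\xi)\le\frac12$. In both cases the expression is at least
\[
1-\tfrac12z(7z-5)=\tfrac12(1-z)(2+7z)\ge\tfrac{25}6z(1-z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:F}]
By Lemmas \ref{lem:lin}.1 and \ref{lem:stair}, the upper bound follows once we
show that $\Lambda_p\le g_*/d$ for every faithful staircase protocol and every
interior $p$.

\emph{Step 1: the trace for $r=p$.} By Lemma~\ref{lem:lin}.3, \eqref{eq:T}, the
concavity of $g$ and \eqref{eq:zbar},
\begin{equation}\label{eq:first}
d\Lambda_p\le T_{p,p}\le g\Big(\sum_{\cS}c_{\cS}\beta p(\cS)\Big)=g(\bar z).
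\end{equation}
Put $\omega_{\cS}=c_{\cS}(1+\beta u(\cS))$. By \eqref{eq:zbar}, any
$b\in\mathbb{R}^a$ satisfies
\begin{equation}\label{eq:avg}
\sum_{\cS}\omega_{\cS}\,z_{\#\cS}\,\frac1{\#\cS}\sum_{x\in\cS}b_x
=\frac\beta a\sum_{\cS}c_{\cS}\sum_{x\in\cS}b_x=\frac{\bar z}a\sum_xb_x .
\end{equation}
Taking $b=\one$ shows that $\bar z$ is an average of the $z_k$, so
$\bar z\ge z_1$. If $z_1\ge z_*$, then $g(\bar z)\le g(z_1)\le g_*$ and we are
done.

So assume $z_1<z_*$. We have $z_*<z_d$, because
$\frac1{\gamma+1}<\frac12\le\frac da$. Writing $t=\beta k/a$ and using
$k+1\le2k$, we get
\[
z_{k+1}-z_k\le\frac{2t}{1+2t}-\frac t{1+t}=\frac1{t^{-1}+3+2t}<\frac15 .
\]
Hence some $z_k$ is within $\frac1{10}$ of $z_*$. As
$z_*+\frac1{10}<\frac35$, this implies
\begin{equation}\label{eq:35}
g(z)\le g_*\qquad\text{for all }z\ge\tfrac35 .
\end{equation}
In view of \eqref{eq:first}, we may assume from now on that $\bar z<\frac35$.

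\emph{Step 2: the trace for $r=u$.} Suppose that $z_k>\frac57$. Since
$g(z_k)>0$, we have $\frac35<z_k<2z_*<1$, and \eqref{eq:35} gives
\[
\frac{g(z_k)}{g_*}\le\frac{g(z_k)}{g(\frac35)}
=\frac{z_k(2z_*-z_k)}{\frac35(2z_*-\frac35)}
\le\frac{z_k(1-z_k)}{\frac35\cdot\frac25}=\tfrac{25}6z_k(1-z_k).
\]
For the other $k$ we use $g(z_k)/g_*\le1$. By Lemma~\ref{lem:scalar}, for all
$k$ and all $\xi>-1$,
\begin{equation}\label{eq:cert}
\frac{g(z_k)}{1+z_k\xi}\le g_*\left(1-z_k\xi+\tfrac53z_k\varphi(\xi)\right).
\end{equation}
Let $\xi_x=ap_x-1$, and let $\xi_{\cS}$ be the mean of $\xi_x$ over $x\in\cS$.
Then $\sum_x\xi_x=0$, and
\[
\frac{1+\beta p(\cS)}{1+\beta u(\cS)}=1+z_{\#\cS}\,\xi_{\cS},\qquad
\bar\varphi:=\frac1a\sum_x\varphi(\xi_x)=-\frac1a\sum_x\log(ap_x)\ge0 .
\]
Insert \eqref{eq:cert} with $\xi=\xi_{\cS}$ into \eqref{eq:T}. By convexity,
$\varphi(\xi_{\cS})$ is at most the mean of $\varphi(\xi_x)$ over $\cS$. Applying
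\eqref{eq:avg} to $b_x=-\xi_x+\frac53\varphi(\xi_x)$, we obtain
\[
T_{u,p}=\sum_{\cS}\omega_{\cS}\frac{g(z_{\#\cS})}{1+z_{\#\cS}\,\xi_{\cS}}
\le g_*\left(1+\tfrac53\bar z\bar\varphi\right)\le g_*\e^{\bar\varphi}.
\]
Lemma~\ref{lem:lin}.3 with $r=u$ now yields
\[
d\Lambda_p\le T_{u,p}\prod_x(ap_x)^{1/d}
\le g_*\,\e^{\bar\varphi-a\bar\varphi/d}\le g_* .
\]

\emph{Step 3: sharpness.} For $\op{SS}^{k,\varepsilon}$ and $p=u$, the form
\eqref{eq:form} is invariant under permutations, so it is a multiple of
$\sum_xv_x^2$. The multiple is positive, since $T_{u,u}=g(z_k)>0$ by
\eqref{eq:T}. Thus the protocol is faithful, equality holds in
Lemma~\ref{lem:lin}.3, and $\Lambda_u=g(z_k)/d$. The claim follows from the
continuity of $\Lambda_p$ at $u$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:U} and Proposition \ref{prop:fixed}}

\begin{proof}[Proof of Theorem \ref{thm:U}]
For a faithful $\varepsilon$-LDP protocol, $\log G_p$ is continuous and convex
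on all of $\PA$. Hence $\sup_\mu\E\log G_P=\max_x\log G_{e_x}$. After
relabelling $\cA$ and applying Lemma~\ref{lem:stair}, we must show that the
maximum of $G_{e_a}$ over the staircase protocols is
$\kappa(a,\varepsilon)\beta^2/\gamma$. Protocols that are not faithful may be
included, as they have $G_{e_a}=0$.

The matrix $J_{e_a}$ is linear in $(c_{\cS})$, and $\det^{1/d}$ is concave on
positive semidefinite matrices. By averaging, we may assume that $(c_{\cS})$ is
invariant under the permutations of $\{1,\ldots,d\}$. For $1\le k,l\le d$, let
$s_k$ be the sum of the $c_{\cS}$ with $a\notin\cS$ and $\#\cS=k$. Let $t_l$ be
the sum of the $c_{\cS}$ with $a\in\cS$ and $\#(\cA\setminus\cS)=l$. All column
sums equal $1$ if and only if
\[
\sum_ks_k+\gamma\sum_lt_l=1,\qquad\sum_kks_k=\sum_llt_l .
\]
A vertex of the polytope of nonnegative solutions has at most two nonzero
coordinates. So the vertices are given, for $1\le k,l\le d$, by
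$s_k=l/(\gamma k+l)$ and $t_l=k/(\gamma k+l)$.

Let $M_k$ be the mean of the $d\times d$ matrices $\one_{\cS}\one_{\cS}^{\op T}$
over the $k$-subsets $\cS$ of $\{1,\ldots,d\}$. Then
\[
J_{e_a}=\frac{\beta^2}{\gamma}\Big(\gamma\sum_ks_kM_k+\sum_lt_lM_l\Big).
\]
For $d=1$ this equals $\beta^2/\gamma$. For $d\ge2$, the matrix $M_k$ has
eigenvalue $k^2/d$ on the constant vectors, and $\frac{k(d-k)}{d(d-1)}$ on their
orthogonal complement. At the vertex $(k,l)$, the matrix in brackets therefore
has eigenvalues $A'_{k,l}$ and $A_{k,l}$ on these two spaces. The eigenvalues
are linear in $(s,t)$, which proves the formula for the supremum.

Next, $(A^{d-1}A')^{1/d}\le((d-1)A+A')/d$. At $(A_{k,l},A'_{k,l})$ the right
hand side equals $(\gamma+1)/(\gamma d/l+d/k)\le1$. Hence $\kappa\le1$.

For the limit, note that $1/d\le A'_{k,l}\le d$, and that
$A_{k,l}=\frac d{d-1}h(k/d,l/d)$ with
\[
h(x,y)=xy\left(\frac{\gamma+1}{\gamma x+y}-1\right).
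\]
Thus $\kappa(a,\varepsilon)$ tends to the supremum of $h$ on $(0,1]^2$. For
fixed $m=\gamma x+y$, the product $xy$ is maximal at $y=\gamma x=m/2$ if
$m\le2$, and at $y=1$ if $m\ge2$. The resulting values of $h$ are
\[
\frac{m(\gamma+1-m)}{4\gamma}\quad(m\le2),\qquad
\frac{\gamma x(1-x)}{1+\gamma x}\quad(x\ge1/\gamma).
\]
These two concave functions agree at their common endpoint. Their unconstrained
maximisers are $m=(\gamma+1)/2$ and $x=1/(1+\sqrt{\gamma+1})$. The first lies in
its range if and only if $\gamma\le3$, and the second if and only if
$\gamma\ge3$. Substituting them gives the stated limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
Write $\lambda=\lambda(a,\varepsilon)$. Since
$\E\log P_x=\psi(\alpha)-\psi(a\alpha)$, we have
\[
\Fm(Q)=\frac L\lambda\exp\E\log\big(a^{-a/d}G_P\big).
\]
For Subset Selection with the maximising $k$, the function $\log G_p$ is convex
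and symmetric in $p$. Hence $a^{-a/d}G_p\ge a^{-a/d}G_u=\lambda$, which gives
the lower bound.

For the upper bound we may take a staircase protocol. By Lemma~\ref{lem:lin}.3
and Jensen's inequality, $\Fm(Q)\le L\cdot\E T_{u,P}/g_*$. For a given $\cS$,
let $Z=1+\beta P(\cS)\ge1$ and $m=\E Z=1+\beta u(\cS)$. Then
\[
\E\frac mZ=1+\E\frac{(Z-m)^2}{mZ}\le1+\Var Z
=1+\frac{\beta^2u(\cS)(1-u(\cS))}{a\alpha+1}\le1+\frac{\beta^2}{4(a\alpha+1)} .
\]
Taking expectations in \eqref{eq:T} with $r=u$ completes the proof.
\end{proof}

\section{Proofs for average privacy}

For $q\in\mathbb{R}^a_{\ge0}$ and interior $p$, let
\[
\Ent_p(q)=\sum_xp_xq_x\log q_x-(p\cdot q)\log(p\cdot q),\qquad
V_p(q)=\frac{\Var_p(q)}{p\cdot q},
\]
with $V_p(0)=0$. Both are homogeneous of degree $1$ in $q$, and
$0\le\Ent_p\le V_p$ by Jensen's inequality and $\log t\le t-1$. Moreover,
\begin{equation}\label{eq:rows}
\op{I}(X_1;Y_1|P)=\sum_y\E\Ent_P(q_y),\qquad\chi^2_p(Q)=\sum_yV_p(q_y).
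\end{equation}
We compare these sums row by row. The case of two points is handled by counting
sign changes, in the manner of \cite{KN}. The general case follows by an
induction based on the chain rule, a technique familiar from logarithmic Sobolev
inequalities \cite{LY}.

\subsection{An inequality on two points}

\begin{lemma}\label{lem:two}
Let $Z$ have a beta distribution with parameters $\alpha\in(0,1]$ and
$\alpha'>0$. Suppose that $0<\rho\le\frac12$ and
$\rho\,\E[1-Z]\le\E[-Z\log Z]$. Then for all $q_1\ge q_2\ge0$,
\[
\E\Ent_{(Z,1-Z)}(q_1,q_2)\ge\rho\,\E V_{(Z,1-Z)}(q_1,q_2).
\]
\end{lemma}

\begin{proof}
Both sides vanish if $q_1=q_2$. Otherwise we may rescale to
$(q_1,q_2)=(c+1,c)$ with $c\ge0$. The case $c=0$ is the hypothesis on $\rho$.

\emph{Step 1: an integral representation.} The function $(c+t)\log(c+t)$ has
second derivative $1/(c+t)$. Expressing the gap between this function and its
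chord over $[0,1]$ through the second derivative gives, for $c\ge0$,
\[
\Ent_{(z,1-z)}(c+1,c)=\int_0^1\frac{\min(z,t)-zt}{c+t}\,\mathrm{d}t,\qquad
V_{(z,1-z)}(c+1,c)=\frac{z(1-z)}{c+z}.
\]
Let $f$ be the density of $Z$, and set
\[
D(t)=\E[\min(Z,t)-Zt]-\rho\,t(1-t)f(t).
\]
We must show that $\int_0^1D(t)/(c+t)\,\mathrm{d}t\ge0$ for $c>0$. The function
$D(t)/t$ is integrable, and our two assumptions on $\rho$ say that
\begin{equation}\label{eq:ends}
\int_0^1\frac{D(t)}t\,\mathrm{d}t\ge0,\qquad
\int_0^1D(t)\,\mathrm{d}t=\left(\tfrac12-\rho\right)\E[Z(1-Z)]\ge0 .
\end{equation}

\emph{Step 2: the set $\{D>0\}$ is an interval.} The function $D$ is smooth on
$(0,1)$, and extends continuously by $D(0)=D(1)=0$. Its first term has second
derivative $-f$, and $t(1-t)f(t)$ is proportional to $t^\alpha(1-t)^{\alpha'}$.
With $r=t/(1-t)$ we find
\[
\frac{D''(t)}{f(t)}=\frac{\rho\alpha(1-\alpha)}r+2\rho\alpha\alpha'-1
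+\rho\alpha'(1-\alpha')\,r .
\]
Because $\alpha\le1$, this is convex in $r$, so $\{D''<0\}$ is an interval. Now
suppose that $D(t')>0$, $D(t'')\le0$ and $D(t''')>0$ for some $t'<t''<t'''$. By
the mean value theorem, $D'$ takes the signs $+,-,+,-$ in this order. Then $D''$
takes the signs $-,+,-$ in this order, a contradiction.

\emph{Step 3: comparison with a chord.} If $\{D>0\}$ is empty, then $D=0$ by
\eqref{eq:ends}. Otherwise it equals $(t_1,t_2)$ for some $0\le t_1<t_2\le1$.
The line through the graph of the concave function $t/(c+t)$ at $t_1$ and $t_2$
is
\[
\ell(t)=\frac{t_1t_2+ct}{(c+t_1)(c+t_2)} .
\]
The difference $t/(c+t)-\ell(t)$ is nonnegative on $(t_1,t_2)$ and nonpositive
on the rest of $(0,1)$. So its product with $D(t)/t$ is nonnegative, and
\[
\int_0^1\frac{D(t)}{c+t}\,\mathrm{d}t\ge\int_0^1\frac{D(t)}t\,\ell(t)\,\mathrm{d}t .
\]
Both coefficients of $\ell$ are nonnegative, so the right hand side is
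nonnegative by \eqref{eq:ends}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:chi}}

\begin{lemma}\label{lem:row}
Let $P$ be Dirichlet with all $\alpha_x\le1$. Let $0<\rho\le\frac12$, and
suppose that $\rho\le\rho_x$ for all $x$. Then
$\E\Ent_P(q)\ge\rho\,\E V_P(q)$ for all $q\in\mathbb{R}^a_{\ge0}$.
\end{lemma}

\begin{proof}
We use induction on $a$, noting that with a single coordinate both sides are
$0$. Relabel so that $q_1$ is a \emph{largest} entry of $q$. Write $q=(q_1,q')$
and $P=(Z,(1-Z)P')$. Then $Z$ has a beta distribution with parameters
$(\alpha_1,\alpha_0-\alpha_1)$. The vector $P'$ is Dirichlet with parameter
$(\alpha_2,\ldots,\alpha_a)$, and it is independent of $Z$. With $M=P'\cdot q'$,
the chain rules for entropy and variance read
\begin{align*}
\Ent_P(q)&=(1-Z)\Ent_{P'}(q')+\Ent_{(Z,1-Z)}(q_1,M),\\
\Var_P(q)&=(1-Z)\Var_{P'}(q')+\Var_{(Z,1-Z)}(q_1,M).
\end{align*}
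Our choice of $q_1$ ensures that $q_1\ge M$, and hence
$P\cdot q=Zq_1+(1-Z)M\ge M$. Dividing the second identity by $P\cdot q$ gives
\[
V_P(q)\le(1-Z)V_{P'}(q')+V_{(Z,1-Z)}(q_1,M).
\]
Deleting a coordinate lowers $\alpha_0$, and so raises the series in
\eqref{eq:rho} for the remaining coordinates. Hence the induction hypothesis
applies to $P'$, and by independence
\[
\E[(1-Z)\Ent_{P'}(q')]\ge\rho\,\E[(1-Z)V_{P'}(q')].
\]
Since $\rho\le\rho_1$ and $q_1\ge M$, Lemma~\ref{lem:two}, applied conditionally
on $P'$, gives the same inequality for the second terms. Adding the two
completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:chi}]
Let $\alpha=\min_x\alpha_x$, so $\alpha_0\ge2\alpha$. By \eqref{eq:rho} and the
duplication formula for $\psi$,
\[
\min_x\rho_x\le\psi(2\alpha+1)-\psi(\alpha+1)
=\log2-\tfrac12\left(\psi(\alpha+1)-\psi(\alpha+\tfrac12)\right).
\]
As $\psi$ is concave, this bound increases with $\alpha$. At $\alpha=1$ it
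equals $\psi(3)-\psi(2)=\frac12$. So Lemma~\ref{lem:row} applies with
$\rho=\min_x\rho_x$, and we sum over the rows using \eqref{eq:rows}. If $\mu$ is
symmetric, then $\op{H}(X_1|P)=d\rho$ by \eqref{eq:H}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sum}}

For $t\in(0,1]$, the \emph{dilution} of $Q$ has rows $tq_y$ and $(1-t)\one$. A
constant row contributes neither to $J_p$ nor to \eqref{eq:rows}. Hence, under
any prior, dilution multiplies both $\Fm$ and $1-\Sm$ by $t$. Diluting the
identity shows that $\Fm(\op{Er}^w)=1-\Sm(\op{Er}^w)=w$. By homogeneity, merging
proportional rows changes neither metric.

\begin{proof}[Proof of Theorem \ref{thm:sum}.1]
By Jensen's inequality, Lemma~\ref{lem:lin}.3 with $r=p$, and
Proposition~\ref{prop:chi},
\[
\Fm(Q)=\exp\E\log\Lambda_P\le\E\Lambda_P\le\frac{\E\chi^2_P(Q)}d\le1-\Sm(Q).
\]
We have seen that erasure protocols give equality. Conversely, suppose that
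equality holds, and let $w=\Fm(Q)$. Equality in the first two steps forces
$J_p(Q)=wJ_p(\op{id})$ for almost all $p$, and by continuity for all interior
$p$. For each $v$ with $v\cdot\one=0$ we get
\[
\sum_y\frac{(v\cdot q_y)^2}{p\cdot q_y}=w\sum_x\frac{v_x^2}{p_x}.
\]
Both sides are homogeneous of degree $-1$ in $p$, so this is an identity of
rational functions on $\mathbb{R}^a$.

Let $q_y$ be a row with at least two nonzero entries. The right hand side has no
pole along the hyperplane $p\cdot q_y=0$. On the left, such a pole comes only
from rows that are positive multiples of $q_y$, and their contributions cannot
cancel. Hence $v\cdot q_y=0$ for all admissible $v$, which means that $q_y$ is
constant. So every row is a multiple of $\one$ or of some $e_x$. After merging
proportional rows, the column sums force $Q$ to be an erasure protocol.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sum}.2]
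By dilution, it suffices to find a faithful $Q$ with
$\Fm(Q)>1-\Sm(Q)\ge1-s$.

\emph{Case 1: $\mu$ is symmetric with $\alpha>1$.} Let $Q$ be the GRR protocol
$Q_{y|x}=(1-\eta)\delta_{y=x}+\eta/a$, and let $\eta\downarrow0$. Since
$\det Q=(1-\eta)^d$, Lemma~\ref{lem:lin}.1 gives
\[
\Lambda_p^d=(1-\eta)^{2d}\prod_x\frac{p_x}{(1-\eta)p_x+\eta/a}
\ge(1-\eta)^{2d}\exp\Big(-\frac\eta a\sum_x\frac1{p_x}\Big).
\]
As $\E[1/P_x]<\infty$, we get $\Fm(Q)\ge1-\mathcal{O}(\eta)$. On the other hand,
keeping only the terms with $x\ne y$ in the conditional entropy,
\[
\op{H}(X_1|Y_1,P)\ge\sum_{x\ne y}
\E\left[\frac{\eta P_x}a\log\frac{(1-\eta)aP_y}{\eta P_x}\right]
=\frac da\,\eta\log\frac1\eta+\mathcal{O}(\eta).
\]
Thus $\Fm(Q)+\Sm(Q)>1$ for small $\eta$, while $\Sm(Q)\to0$.

\emph{Case 2: $\mu$ is not symmetric.} Relabel so that $\alpha_1$ is minimal,
and write $H=\op{H}(X_1|P)$. For fixed $\alpha_0$, the series \eqref{eq:rho} is
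strictly increasing in $\alpha_x$. So \eqref{eq:H} gives $\rho_1<H/d$. Let
$w=1-s$. For small $\eta>0$, let $Q$ have the rows
\[
w(1+\eta)e_1,\quad we_2,\ \ldots,\ we_a,\quad(1-w)\one-w\eta e_1 .
\]
The last row has $0\le\Ent_p\le V_p=\mathcal{O}(\eta^2)$, uniformly in $p$.
Since $\Ent_p(e_x)=-p_x\log p_x$, we obtain
\[
w\le1-\Sm(Q)=w\left(1+\eta\,\frac{\rho_1}H\,\E[1-P_1]\right)+\mathcal{O}(\eta^2).
\]
Omitting the last row from $J_p(Q)$ leaves
$w\big(W_p^{-1}+\eta\,\hat e_1\hat e_1^{\op T}/p_1\big)$, with $W_p$ as in the
proof of Lemma~\ref{lem:lin}. The matrix determinant lemma gives
$\Lambda_p^d\ge w^d(1+\eta(1-p_1))$, and so
\[
\Fm(Q)\ge w\left(1+\frac\eta d\,\E[1-P_1]\right)-\mathcal{O}(\eta^2).
\]
Since $\rho_1/H<1/d$, this exceeds $1-\Sm(Q)$ for small $\eta$.
\end{proof}

\section{Proofs for finitely many users}

In this appendix all implied constants depend only on $a$, and
$B:=\pi^{a/2}/\Gamma(a/2)$ is the normalising constant of the Jeffreys prior.

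\subsection{Proof of Theorem \ref{thm:finite}.1}

\begin{theorem}[{Brendle \cite[Thm.~1]{Bre}}]
Let $\Sigma$ be a compact $d$-dimensional submanifold of a Euclidean space,
without boundary and with mean curvature vector $\vec H$. Every positive smooth
probability density $f$ on $\Sigma$ satisfies
\[
\int_\Sigma f\log f+d+\frac d2\log(4\pi)
\le\int_\Sigma\frac{|\nabla f|^2}f+\int_\Sigma f\,|\vec H|^2 .
\]
\end{theorem}

For such a density on the unit sphere $\mathbb{S}^d\subset\mathbb{R}^a$, write
$\op{h}(f)=-\int f\log f$ and $\mathcal{I}(f)=\int|\nabla f|^2/f$. Rescale $f$
to the sphere of radius $R=\sqrt{8N}$, on which $|\vec H|=d/R$. The Theorem then
becomes
\begin{equation}\label{eq:lsi}
-\op{h}(f)\le\frac d2\log\frac{2N}\pi-d+\frac{\mathcal{I}(f)+d^2}{8N}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:finite}.1]
We may assume that all entries of all $Q^i$ are positive. Indeed, replacing each
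report by a uniformly random one with probability $\eta$ does not lower $\Sm$,
and $\op{I}(\vec Y;P)$ is continuous in $\eta$.

\emph{Step 1: lifting the prior to the sphere.} The Jeffreys prior is the image
of the uniform distribution on the positive orthant of $\mathbb{S}^d$ under
$\theta\mapsto(\theta_x^2)_x$. This orthant has volume $2^{-d}B$. We smooth its
boundary without changing the law of $P$. Let $\delta=N^{-1/2}$ and
$\sigma(t)=1/(1+\e^{-t/\delta})$, and let $\Theta\in\mathbb{S}^d$ have density
\[
f_0(\theta)=\frac{2^d}B\prod_x\sigma(\theta_x).
\]
Since $\sigma(t)+\sigma(-t)=1$, this is a probability density, and
$(|\Theta_x|)_x$ is uniform on the orthant. So we may take $P=(\Theta_x^2)_x$,
and let $\vec Y$ depend on $\Theta$ only through $P$. Then
\[
\op{I}(\vec Y;P)=\op{I}(\vec Y;\Theta)=\op{h}(f_0)-\E\op{h}(f_{\vec Y}),
\]
where $f_{\vec y}$ is the posterior density of $\Theta$, which is smooth and
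positive.

Given $P$, the sign of $\Theta_x$ is positive with probability
$\sigma_x:=\sigma(|\Theta_x|)$. We have
$\sigma_x(1-\sigma_x)\le\e^{-|\Theta_x|/\delta}$ and
$\mathbb{P}(|\Theta_x|\le t)=\mathcal{O}(t)$. Therefore
$\E\sqrt{\sigma_x(1-\sigma_x)}=\mathcal{O}(\delta)$. The binary entropy
satisfies $\op{H}_{\op b}(t)\le2\sqrt{t(1-t)}$, so
\begin{equation}\label{eq:h0}
\op{h}(f_0)=\log(2^{-d}B)+\sum_x\E\op{H}_{\op b}(\sigma_x)
=\log(2^{-d}B)+\mathcal{O}(\delta).
\end{equation}
The spherical gradient is a projection of the Euclidean one, so
\[
\mathcal{I}(f_0)\le\delta^{-2}\sum_x\E(1-\sigma(\Theta_x))^2
=\delta^{-2}\sum_x\E[\sigma_x(1-\sigma_x)]=\mathcal{O}(\delta^{-1}).
\]

\emph{Step 2: the Fisher information of the posterior.} Let $q^i_y$ be the rows
of $Q^i$, and let $p=(\theta_x^2)_x$. Then
\[
\nabla\log f_{\vec y}=\nabla\log f_0+\sum_i\nabla\log(p\cdot q^i_{y_i}).
\]
Given $\Theta$, the terms of the sum are independent and have mean zero. The
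spherical gradient of $p\cdot q$ is the vector $(2\theta_x(q_x-p\cdot q))_x$,
whose squared norm is $4\Var_p(q)$. By Proposition~\ref{prop:chi},
\[
\E\,\mathcal{I}(f_{\vec Y})=\mathcal{I}(f_0)+4\sum_i\E\chi^2_P(Q^i)
\le4dN+\mathcal{O}(\sqrt N).
\]
Averaging \eqref{eq:lsi} over the posteriors gives
$-\E\op{h}(f_{\vec Y})\le\frac d2\log\frac{2N}{\pi\e}+\mathcal{O}(N^{-1/2})$.
Adding \eqref{eq:h0}, we find
$\op{I}(\vec Y;P)\le\Phi(N)+\mathcal{O}(N^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}.2}

\begin{proof}
Let $I_m=\op{I}(X_1,\ldots,X_m;P)$, and let $T_x$ count the occurrences of $x$
among these $m$ items. The posterior of $P$ is Dirichlet with parameters
$T_x+\frac12$. Put $\phi_b(t)=t\psi(t+b)-\log\Gamma(t+b)-t$. Taking the expected
logarithm of the ratio of posterior to prior gives
\[
I_m=\log B-\phi_{a/2}(m)+\sum_x\E\,\phi_{1/2}(T_x).
\]
By Stirling's formula, for fixed $b>0$ and all $t\ge0$,
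\[
\phi_b(t)=\left(b-\tfrac12\right)\big(1-\log(t+1)\big)-\tfrac12\log(2\pi)
+\mathcal{O}\left(\tfrac1{t+1}\right).
\]
For $t>0$ we have
$\psi'(t+\frac12)<\sum_{j\ge0}\frac1{(t+j)(t+j+1)}=\frac1t$, and hence
$\phi_{1/2}'(t)=t\psi'(t+\frac12)-1<0$. So $\phi_{1/2}$ is bounded below by its
limit $-\frac12\log(2\pi)$. It follows that
\[
I_m\ge\Phi(m+1)-\mathcal{O}\left(\tfrac1{m+1}\right)\qquad\text{for all }m\ge0 .
\]
Under $\op{Er}^{N/n}$, the set of users who reveal their item is independent of
$(P,\vec X)$. Its size $M$ is binomial with parameters $n$ and $N/n$, and
$\op{I}(\vec Y;P)=\E I_M$. Finally, $\E\frac1{M+1}\le\frac n{(n+1)N}\le\frac1N$,
and so $\E\log(M+1)\ge\log N$ by Jensen's inequality. Hence
$\E I_M\ge\Phi(N)-\mathcal{O}(1/N)$.
\end{proof}

\end{document}
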